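# Sharp Recovery Threshold of Fraction Function Thresholding for Gaussian Measurements and Sublinear Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many Gaussian measurements are needed by the adaptive fraction function (FP) thresholding algorithm of Li, Zhang, Cui and Peng. The signal is fixed and has $k$ nonzero entries, where $k\to\infty$ and $k=o(n)$, and their magnitudes have a limiting law with finite second moment. The algorithm starts at zero, has a small step size $\mu$, and overestimates $k$ by a constant factor. For $m\sim2\alpha k\log(n/k)$ measurements, we find an explicit threshold $\alpha_a$, where $a$ is the parameter of the penalty. Above it, the algorithm converges linearly to the sparsest solution and is stable under small noise. Below it, the error stays large for $O(1/\mu)$ iterations, and forever if $a$ is small. Unless the limiting magnitudes are constant, $\alpha_a$ is smaller than the threshold $1$ of $\ell_1$ minimization. As $a\to\infty$, it decreases to a constant $\alpha_\infty$. Below $\alpha_\infty$, every algorithm that selects $k(n/k)^{o(1)}$ columns by adaptive scores fails, and a low-degree testing lower bound holds when $k=n^{o(1)}$. For standard Gaussian nonzero entries and $a=2$, the FP algorithm succeeds with $0.44\,k\log(n/k)$ measurements, and the lower bounds apply at $0.42\,k\log(n/k)$.**

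## I. Introduction

In compressed sensing, a vector $\bar x\in\mathbb R^n$ with $k$ nonzero entries is to be found from $b=A\bar x$, where $A$ has $m<n$ rows. The basic model is

$$(P_0)\qquad \min_{x\in\mathbb R^n}\|x\|_0\quad\text{s.t. }Ax=b. \tag{1}$$

Replacing $\|x\|_0$ by $\|x\|_1$ makes the problem tractable. For Gaussian $A$ and small $k/n$, this relaxation needs about $2k\log(n/k)$ measurements, whatever the nonzero values of $\bar x$ are [3]. Non-convex penalties are used in the hope of needing fewer.

Li, Zhang, Cui and Peng [12] studied the fraction function $p_a(u)=a|u|/(1+a|u|)$, $a>0$, and the problem

$$(FP_a^\lambda)\qquad \min_{x\in\mathbb R^n}\ \|Ax-b\|_2^2+\lambda\sum_{i=1}^np_a(x_i). \tag{2}$$

The algorithm in their experiments, called Scheme 2, is a thresholding iteration that resets $\lambda$ at each step from an order statistic. This kind of rule was used for half thresholding in [17], and by Zhang and Xin [19] for the same penalty under the name transformed $\ell_1$. In the experiments of [12], Scheme 2 needs fewer measurements than soft and half thresholding. The convergence statement there concerns stationary points for a fixed $\lambda$, and the paper ends by asking when the algorithm finds the minimal solution.

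Existing guarantees do not explain these experiments. The analyses of adaptive thresholding in [16], [18] take a step size near $1$ for normalized columns, whereas [12] takes a step below $\|A\|_2^{-2}$. For rules such as soft, half and SCAD thresholding, they also require coherence $O(1/k)$ or a restricted isometry constant $O(k^{-1/2})$, and hence at least of order $k^2$ Gaussian measurements. Results on stationary points of non-convex regularizers [13] do not give sharp constants. When $k$ is proportional to $n$, gains over $\ell_1$ have been proved for two-step reweighting [10], and have been studied for message passing through state evolution and the replica method [14], [20].

For sublinear sparsity, orthogonal matching pursuit succeeds with about $2k\log(n-k)$ measurements [4]. It is known from sparse superposition codes that unequal magnitudes help iterative decoders [9]. The closest positive result is Takeuchi's state evolution for Bayesian message passing [15]. That algorithm is designed from the law of the entries, and its threshold for vanishing mean-square error is governed by a truncated second moment. The same quantity defines our constant $\alpha_\infty$, which we therefore do not claim as new. On the negative side, overlap gap and low-degree barriers are known for binary signals [2], [7].

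In this paper, we analyze Scheme 2 itself. We take Gaussian $A$, $k\to\infty$, $k=o(n)$ and $m\sim2\alpha k\log(n/k)$, and a fixed signal whose nonzero magnitudes have a limiting law. The precise assumptions are (A1)–(A3) below. The results are as follows.

1) Started at zero with a small step $\mu$, the algorithm reaches every fixed accuracy in $O(1/\mu)$ iterations if $\alpha>\alpha_a$, and does not if $\alpha<\alpha_a$ (Theorem 1). The constant $\alpha_a$ is explicit, and is less than $1$ unless the limiting magnitudes are constant.

2) If the sparsity parameter exceeds $k$ by a constant factor and $\alpha>\alpha_a$, the iterates converge linearly to the solution of $(P_0)$ and are stable under small noise (Theorem 2).

3) The limit $\alpha_\infty$ of $\alpha_a$ as $a\to\infty$ cannot be improved by any algorithm that selects $k(n/k)^{o(1)}$ columns by adaptive scores (Theorem 3). When $k=n^{o(1)}$, a low-degree testing bound holds at the same constant (Theorem 4).

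The analysis of the iteration rests on two observations. First, the adaptive threshold never falls much below the level at which columns outside the support correlate with the span of the true columns. This keeps false entries small. Second, any excess above that level is paid for by the decrease of a potential. No independence between the iterates and $A$ is needed.

Section II gives the algorithm, the model and the constants. Section III reduces the algorithm to a scalar recursion. Section IV proves the recovery threshold, and Section V proves the lower bounds. Section VI evaluates the constants for Gaussian entries, and Section VII concludes. Most lemmas are proved in the Appendix.

## II. Preliminaries and the Properties of the Thresholding Function

Put $w(u)=(1+a|u|)^{-2}$. On $[0,\infty)$, this function is convex, decreasing and $2a$-Lipschitz, with $w(0)=1$. For $0\le t\le1/(2a)$, let $T_t(z)=0$ if $|z|\le t$. Otherwise, let $T_t(z)$ be the number with the sign of $z$ that satisfies

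$$|T_t(z)|+t\,w(T_t(z))=|z|. \tag{3}$$

This is the minimizer of $(y-z)^2+(2t/a)p_a(y)$, whose closed form is given in [12], [19].

*Lemma 1:* Let $0\le t,t'\le1/(4a)$. The function $T_t$ is odd, nondecreasing and $(1-2at)^{-1}$-Lipschitz. The number $|T_t(z)|$ is nonincreasing in $t$, and $|T_t(z)-T_{t'}(z)|\le2|t-t'|$. Moreover,

$$|z-T_t(z)|\le t\,w(T_t(z)), \tag{4}$$

with equality if $|z|\ge t$.

*Proof:* The derivative of $u+tw(u)$ on $[0,\infty)$ lies in $[1-2at,1]$. The claims follow from the definition and implicit differentiation of (3). ∎

Let $|z|_{s+1}$ denote the $(s+1)$th largest magnitude in $z$. The *FP algorithm* with sparsity parameter $s$ and step size $\mu$ is

$$x^0=0,\qquad z^j=x^j+\mu A^T(b-Ax^j),\qquad t_j=|z^j|_{s+1},\qquad x^{j+1}=T_{t_j}(z^j), \tag{5}$$

where $T_t$ acts entrywise. This is Scheme 2 of [12], with $\lambda=2t_j/(a\mu)$. That scheme has a second rule for $t_j>1/(2a)$. Our proofs show that it is never invoked in the iterations covered by our theorems.

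We consider a sequence of problems satisfying the following assumptions.

**(A1)** We have $k\to\infty$, $L:=\log(n/k)\to\infty$ and $m/(2kL)\to\alpha\in(0,\infty)$. The entries of $A$ are independent $\mathcal N(0,1/m)$ variables.

**(A2)** The signal $\bar x$ is deterministic, with support $S$ of size $k$. The empirical law of $(|\bar x_i|)_{i\in S}$ converges, weakly and in second moment, to the law of a variable $X>0$ with $\mathbb EX^2<\infty$.

**(A3)** We have $s\ge k$ and $s/k\to\kappa<\infty$. Either $\kappa>1$, or $\mathbb P(X\le\vartheta)>0$ for every $\vartheta>0$.

Random signals independent of $A$ are covered by conditioning. "With high probability" means with probability tending to one. Since $\|A\|_2^2\ge\|A\|_F^2/m\sim n/m\to\infty$, the steps $\mu<\|A\|_2^{-2}$ of [12] lie below any fixed positive constant with high probability.

For $\theta>0$, set $\eta_\theta(x)=0$ if $0\le x\le\theta$. If $x>\theta$, let $\eta_\theta(x)$ be the positive root of $u+\theta w(u)=x$, which is unique by convexity. Define

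$$\psi_a(\theta)=\frac{\mathbb E(X-\eta_\theta(X))^2}{\theta^2},\qquad \alpha_a=\sup_{\theta>0}\psi_a(\theta), \tag{6}$$

$$\psi_\infty(\theta)=\frac{\mathbb E[X^2;X\le\theta]}{\theta^2},\qquad \alpha_\infty=\sup_{\theta>0}\psi_\infty(\theta). \tag{7}$$

*Lemma 2:* The following statements hold.

1) $\mathbb Ew(X)^2\le\alpha_a\le1$, and $\alpha_a<1$ unless $X$ is constant.

2) $\alpha_a$ is nonincreasing in $a$ and tends to $\alpha_\infty$ as $a\to\infty$.

*Proof:* See the Appendix.

For a vector of any length, write $\|y\|=\|y\|_2/\sqrt k$. Inner products remain Euclidean. Put $\beta=\alpha^{-1/2}$, and let $\Pi$ be the orthogonal projection onto the range of $A_S$.

*Lemma 3:* Assume (A1)–(A3). There are constants $0<c_0\le1\le K_0$, depending only on an upper bound for $\kappa/\alpha$, such that for every fixed $\epsilon>0$ the following hold with high probability.

- **(M1)** $\|A_S^TA_S-I\|_2\le\epsilon$.
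- **(M2)** $c_0\|y\|\le\|Ay\|\le K_0\|y\|$ for every $3s$-sparse $y$.
- **(M3)** $\|\Pi Ay\|\le\beta\|y\|_1/k+\epsilon\|y\|$ for every $3s$-sparse $y$ supported in $S^c$.
- **(M4)** For every $r\in\mathbb R^m$, at least $2s+1$ entries of $A^Tr$ have magnitude at least $(\beta-\epsilon)\|r\|$.

*Proof:* See the Appendix.

Property (M4) is a counting version of Gluskin's inradius estimate [8]. What matters below is that (M3) and (M4) contain the same constant $\beta$.

By (M2), $\bar x$ is the unique solution of $(P_0)$ for $b=A\bar x$. The lemma also recovers the known failure of $\ell_1$ minimization for $\alpha<1$. Indeed, a dual certificate $r$ has $A_S^Tr=\operatorname{sgn}(\bar x_S)$ and $\|A^Tr\|_\infty\le1$, so (M1) and (M4) force $\beta-\epsilon\le1+\epsilon$.

## III. Reduction of the FP Algorithm to a Scalar Recursion

After changing signs of columns, we may assume that $\bar x_S>0$. Order $S$ by increasing $\bar x_i$, and identify vectors indexed by $S$ with step functions on $k$ equal subintervals of $(0,1)$. Then $\|\cdot\|$ is the $L^2$ norm. Identify $X$ with its nondecreasing quantile function. Assumption (A2) says that $\|\bar x_S-X\|\to0$.

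In this section and the next, $n$ is large, and we work on the event that (M1)–(M4) hold and $\|\bar x_S-X\|\le\epsilon$. We allow noisy data $b=A\bar x+\zeta$, and put $\sigma=\|\zeta\|$ and $B=\|X\|+1$.

Fix $p\in[0,1]$ with $\kappa-1+p>0$. Let $S'$ consist of the first $\lfloor pk\rfloor$ indices of $S$, and let $f=s+1-k+|S'|$. The set $S'$ is needed only for the case $\kappa=1$. Define the seminorm

$$N(y)=\text{the mean of the $f$ largest values of }|y_i|,\quad i\in S^c\cup S'.$$

For an iterate $x$, put $h=(\bar x-x)_S$ and $v=x_{S^c}$, extended by zero when necessary, and define

$$H=\|h\|,\qquad V=\|v\|,\qquad U=\int_0^{N(x)}\frac{du}{w(u)},$$

$$R=\|x_{S'}\|+\|(\bar x_{S'}-\beta H)_+\|,\qquad D=V+R+\epsilon H+\sigma.$$

Thus $R=0$ if $p=0$. A superscript $+$ refers to the next iterate, and a subscript $j$ to $x^j$. Constants denoted by $K$ may change between occurrences. They do not depend on $n,j,\mu,\epsilon$ or $\zeta$.

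*Lemma 4 (One-Step Estimates):* There are $c_1,K>0$, depending only on $a,\alpha,\kappa,p$ and $B$, with the following property. Suppose that $x$ is $s$-sparse, $H\le B$, $D\le c_1$ and $0<\mu\le\epsilon\le c_1$. Then $t\le\min\{KD,1/(4a)\}$, $U\le K(V+R)$, the vector $x^+$ is $s$-sparse, and

$$z_S=x_S+\mu h+\mu d\quad\text{with }\|d\|\le KD, \tag{8}$$

$$-K\mu D\le t-\mu\beta H\le U-U^++K\mu D, \tag{9}$$

$$V^+\le\left(1-\tfrac12c_0^2\mu+8a\beta\mu H\right)V+K\mu(\epsilon H+\sigma). \tag{10}$$

*Proof:* See the Appendix.

These estimates lead to the following recursion in $L^2(0,1)$:

$$u_0=0,\qquad\theta_j=\beta\|X-u_j\|,\qquad u_{j+1}=T_{\mu\theta_j}\big((1-\mu)u_j+\mu X\big). \tag{11}$$

*Lemma 5:* Let $0<\mu\le\min\{1,1/(4a\beta B)\}$. Then $0\le u_j\le u_{j+1}\le X$ and $\theta_{j+1}\le\theta_j$. Moreover, the following statements hold.

1) If $\alpha>\alpha_a$, then for every $\vartheta>0$ there is $\tau$, independent of $\mu$, such that $\theta_j<\vartheta$ for some $j\le\tau/\mu$.

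2) If $\psi_a(\theta)>\alpha$, then $\theta_j>\theta$ for all $j$. In addition, the map $\Psi(u)=T_{\mu\theta}((1-\mu)u+\mu X)$ preserves the set $\mathcal C=\{u:0\le u\le\eta_\theta(X)\}$.

*Proof:* See the Appendix.

*Lemma 6:* Let $\vartheta\ge0$ and $p=\mathbb P(X\le\vartheta)$, and suppose that $\kappa-1+p>0$. Given $\tau,\delta>0$, the following holds for all sufficiently small $\epsilon$. If $\mu,\sigma\le\epsilon$, $j\le\tau/\mu$, and $\theta_i\ge\vartheta$ for all $i<j$, then $x^j$ is $s$-sparse and

$$\|x_S^j-u_j\|+V_j\le\delta.$$

*Proof:* Put $\Delta_j=\|x_S^j-u_j\|$ and $Q_j=\Delta_j+2U_j+V_j$. Then $Q_0=0$ and

$$|H_j-\theta_j/\beta|\le\Delta_j+\epsilon. \tag{12}$$

As long as $\theta_j\ge\vartheta$, we have $X\le\theta_j$ and $u_j=0$ on $(0,p)$. Hence $R_j\le(1+\beta)(\Delta_j+\epsilon)$. If $Q_j+\epsilon$ is sufficiently small, it follows that $H_j\le B$ and $D_j\le K(Q_j+\epsilon)$, so Lemma 4 applies.

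The two sides of (9) together give

$$|t_j-\mu\beta H_j|\le U_j-U_{j+1}+K\mu D_j.$$

By Lemma 1 and (8),

$$\Delta_{j+1}\le2|t_j-\mu\theta_j|+(1+K\mu)(\Delta_j+\mu\epsilon+K\mu D_j).$$

Combining these inequalities with (10) and (12), we obtain

$$Q_{j+1}\le(1+K\mu)Q_j+K\mu\epsilon.$$

Thus $Q_j\le(e^{K\tau}-1)\epsilon$ in the stated range. For small $\epsilon$, this bound justifies each use of Lemma 4 by induction and proves the claim. ∎

## IV. Recovery Threshold of the FP Algorithm

We first locate the threshold on the time scale $1/\mu$.

*Theorem 1:* Assume (A1)–(A3), fix $a>0$, and let $b=A\bar x$.

1) If $\alpha>\alpha_a$, then for every $\delta>0$ there are $\tau,\mu_0>0$ such that, with high probability, for all $0<\mu\le\mu_0$,
$$\min_{j\le\tau/\mu}\|x^j-\bar x\|_2\le\delta\|\bar x\|_2.$$

2) If $\alpha<\alpha_a$, there is $\delta>0$ with the following property. For every $\tau>0$ there is $\mu_0>0$ such that, with high probability, for all $0<\mu\le\mu_0$,
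$$\min_{j\le\tau/\mu}\|x^j-\bar x\|_2\ge\delta\|\bar x\|_2.$$

*Proof:* By (A3), Lemma 6 applies with every $\vartheta>0$. Also, $H_j\le\|x^j-\bar x\|\le H_j+V_j$ and $\|\bar x\|\to\|X\|$.

For 1), take $\vartheta=\beta\delta\|X\|/2$. By Lemma 5, the first $j$ with $\theta_j<\vartheta$ satisfies $j\le\tau/\mu$. Apply Lemma 6 at this $j$ with a sufficiently small tolerance, and use (12).

For 2), choose $\vartheta$ with $\psi_a(\vartheta)>\alpha$. Then $\theta_j>\vartheta$ for all $j$. Lemma 6 and (12) give $H_j\ge\vartheta/(2\beta)$ for all $j\le\tau/\mu$. In both cases, take $\mu_0=\epsilon$. ∎

When the sparsity is overestimated, we can control the entire infinite sequence.

*Theorem 2:* Assume (A1)–(A3) with $\kappa>1$, and fix $a>0$.

1) If $\alpha>\alpha_a$, there are $c,K,\mu_0>0$ such that the following holds with high probability. For all $0<\mu\le\mu_0$, all $b=A\bar x+\zeta$ with $\|\zeta\|_2\le c\|\bar x\|_2$, and all $j\ge0$,
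$$\|x^j-\bar x\|_2\le K\left(e^{-c\mu j}\|\bar x\|_2+\|\zeta\|_2\right). \tag{13}$$
In particular, without noise the iterates converge linearly to the unique solution of $(P_0)$.

2) If $\alpha<\alpha_a$, $a\le c_0^2/(32\beta B)$ and $b=A\bar x$, there are $\delta,\mu_0>0$ such that, with high probability, $\|x^j-\bar x\|_2\ge\delta\|\bar x\|_2$ for all $0<\mu\le\mu_0$ and all $j\ge0$.

*Proof:* We use $p=0$, so that $D=V+\epsilon H+\sigma$ and $U\le KV$.

1) By Lemma 2, we can choose $\omega$ with $\|w(X)\|<\omega<1/\beta$. Suppose that $H+V\le\delta_1$ and $\mu,\sigma\le\epsilon\le\delta_1$, where $\delta_1$ is a small constant. Then Lemma 4 applies, and

$$h^+=(1-\mu)h-\mu d+(z-x^+)_S.$$

By (4), $H^+\le H+KD$. Hence, for small $\delta_1$,

$$\|w(x_S^+)\|\le\|w(X)\|+2a(H^++\epsilon)\le\omega.$$

A second use of (4) gives $H^+\le(1-\mu)H+K\mu D+\omega t$. By (9),

$$H^++\omega U^+\le\big(1-(1-\beta\omega)\mu\big)H+\omega U+K\mu(V+\epsilon H+\sigma). \tag{14}$$

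If also $8a\beta\delta_1\le c_0^2/4$, then (10) gives

$$V^+\le(1-c_0^2\mu/4)V+K\mu(\epsilon H+\sigma). \tag{15}$$

Let $\Lambda=H+\omega U+MV$, where $M=4(K+1)/c_0^2$ and $K$ is a constant valid in (14) and (15). For sufficiently small $\epsilon$,

$$\Lambda^+\le\Lambda-\tfrac12(1-\beta\omega)\mu H-\mu V+K'\mu\sigma\le(1-c\mu)\Lambda+K'\mu\sigma. \tag{16}$$

Here $c$ and $K'$ do not depend on $\epsilon$, and the last step uses $U\le KV$. If $K'\epsilon\le c\delta_1$, the set of $s$-sparse vectors with $\Lambda\le\delta_1$ is therefore invariant.

By Lemma 5, and Lemma 6 with $\vartheta=0$, the iterates enter this set within $\tau/\mu$ steps, provided that $\epsilon$ is small. Here $\tau$ is a constant, and $\|x^j-\bar x\|\le B+1$ until entry. Iterating (16) from that point proves (13). Finally, take $\mu_0=\epsilon$ and decrease $c$ to at most $\epsilon/B$, which ensures $\sigma\le\epsilon$.

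2) Choose $\theta$ with $\psi_a(\theta)>\alpha$, that is, $\beta\|X-\eta_\theta(X)\|>\theta$. Then $\theta\le\beta B$ and $4a\theta\le1$. The map $\Psi$ of Lemma 5 therefore has Lipschitz constant at most

$$\frac{1-\mu}{1-2a\mu\theta}\le1-\frac\mu2.$$

Let $E_j$ be the distance from $x_S^j$ to $\mathcal C$. We prove by induction that $V_j\le K_1\epsilon$ and $E_j\le K_2\epsilon$. Both vanish at $j=0$. If the bounds hold at $j$ and $\epsilon$ is small, then

$$\|X-\eta_\theta(X)\|-E_j-\epsilon\le H_j\le B. \tag{17}$$

Thus Lemma 4 applies, and (9) gives $t_j\ge\mu\theta$. The restriction on $a$ makes (15) valid, so $V_{j+1}\le K_1\epsilon$ with $K_1=4KB/c_0^2$.

Since $t_j\ge\mu\theta$, the function $x_S^{j+1}$ lies pointwise between $0$ and $T_{\mu\theta}(z_S^j)$. It is therefore no farther from $\mathcal C$ than the latter function is. By (8),

$$E_{j+1}\le(1-\mu/2)E_j+2\mu(\epsilon+KD_j)\le(1-\mu/2)E_j+K_3\mu\epsilon,$$

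where $K_3$ does not depend on $K_2$. Taking $K_2=2K_3$ closes the induction. The conclusion follows from (17). ∎

The restriction on $a$ in part 2) can be taken uniform over $\alpha\ge1/2$, and $\alpha_a\to1$ as $a\to0$. Hence, for $\kappa>1$ and each sufficiently small $a$, convergence to $\bar x$ itself has a sharp transition at $\alpha_a$.

## V. Lower Bounds for Other Algorithms

By Lemma 2, every $\alpha>\alpha_\infty$ is sufficient for the FP algorithm once $a$ is large. We now prove two lower bounds below this value.

Throughout this section, assume (A1), (A2), $b=A\bar x$ and $\alpha<\alpha_\infty$. Fix $\gamma\in(\alpha/\alpha_\infty,1)$. Since $\psi_\infty$ is right-continuous, there is $\theta$ with $\mathbb P(X=\theta)=0$ and $\alpha/\psi_\infty(\theta)<\gamma$. Put

$$S_0=\{i\in S:|\bar x_i|\le\theta\},\qquad S_1=S\setminus S_0,\qquad b_0=A_{S_0}\bar x_{S_0}.$$

Then $\|\bar x_{S_0}\|_2^2/k\to\theta^2\psi_\infty(\theta)>0$. For $J\subsetneq S_0$, let $\ell_J$ be the density of the joint law of $(b_0,A_J)$ with respect to the product of its marginals.

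*Lemma 7:* There are $\delta_0>0$ and $\gamma'<\gamma$ such that, for large $n$, we have $|S_0|>\delta_0k$, and every $J\subset S_0$ with $|J|\le\delta_0k$ satisfies $\|\bar x_J\|_2^2\le\frac12\|\bar x_{S_0}\|_2^2$. With high probability,

$$\ell_J(b_0,A_J)\le e^{\gamma'|J|L} \tag{18}$$

for all $J\subset S_0$ with $|J|=\lfloor\delta_0k\rfloor$. If $\log k=o(\log n)$, then with high probability (18) holds for all $J\subset S_0$ with $|J|\le\delta_0k$.

*Proof:* See the Appendix.

A *selection algorithm* receives $b$ and inspects columns one at a time. At each step, it chooses a measurable score function on $\mathbb R^m$. It then receives an uninspected column of highest score, together with its index, with ties broken uniformly at random. The score function may depend on $b$, on all earlier inspections and on independent randomness. No limit is placed on computation.

Orthogonal matching pursuit, orthogonal least squares, CoSaMP and iterative hard thresholding from zero are of this form. So is (5): an iteration can be computed after $s+1$ further inspections with the score $y\mapsto|\langle y,b-Ax^j\rangle|$. Thus, for $\alpha>\alpha_\infty$, Theorem 1 with large $a$, $s=2k$ and $\mu=\mu_0$ gives any fixed accuracy after $O(k)$ inspections.

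*Theorem 3:* Assume (A1), (A2), $b=A\bar x$ and $\alpha/\alpha_\infty<\gamma<1$. There is $\delta>0$ such that the following holds for every selection algorithm that inspects at most $k(n/k)^{1-\gamma}$ columns. With high probability, every $x$ supported on the inspected indices satisfies $\|x-\bar x\|_2\ge\delta\|\bar x\|_2$.

*Proof:* Put $q=\lfloor\delta_0k\rfloor$. By Lemma 7, it suffices to show that, with high probability, fewer than $q$ indices of $S_0$ are inspected.

For $J\subset S_0$ of size $q$, consider the run with the same $b$ in which the columns of $S_0\setminus J$ are unavailable. Couple all runs by using the same internal randomness and the same random priorities for ties. Let $\mathcal E_J$ be the event that this reduced run inspects all of $J$ within the budget. If $J$ consists of the first $q$ indices of $S_0$ inspected in the original run, the two runs agree up to that time. Hence $\mathcal E_J$ occurs.

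The reduced run depends only on $b_0,A_J,A_{S_1},A_{S^c}$ and the auxiliary randomness. Suppose first that $b_0$ and $A_J$ are made independent. Given the history, the uninspected columns in $J\cup S^c$ are then exchangeable. These indices are therefore inspected in uniformly random order, and $\mathcal E_J$ has probability at most

$$\left(\frac{k(n/k)^{1-\gamma}}{n-k}\right)^q\le(2e^{-\gamma L})^q.$$

Under the true law, the probability that both $\mathcal E_J$ and (18) hold is at most $e^{\gamma'qL}$ times this bound. Summing over $J$, the probability of inspecting $q$ indices of $S_0$ is at most

$$o(1)+2^k\big(2e^{-(\gamma-\gamma')L}\big)^q=o(1).\qquad∎$$

The second bound allows access to all columns. Let $\mathsf P$ be the law of $(A,b)$ after the columns outside $S_1$ have been permuted uniformly at random. Let $\mathsf Q$ be the law obtained by replacing $b_0$, in $b=A_{S_1}\bar x_{S_1}+b_0$, with an independent copy. Under $\mathsf P$, the system $Ax=b$ has a $k$-sparse solution. Under $\mathsf Q$, it almost surely has none. Exact recovery therefore distinguishes the two laws.

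A statistic has *column degree* at most $q$ if it is a finite sum of functions in $L^2(\mathsf Q)$, each depending on $b$, $A_{S_1}$ and at most $q$ other columns. This is a form of coordinate degree [11], and it includes all polynomials of degree at most $q$ in $(A,b)$. The use of a high-probability event in the next proof follows the idea of the conditional low-degree bound for binary signals in [2].

*Theorem 4:* Assume (A1), (A2), $\alpha<\alpha_\infty$ and $\log k=o(\log n)$. Uniformly over statistics $F\in L^2(\mathsf P)$ of column degree at most $\delta_0k$,

$$|\mathbb E_{\mathsf P}F-\mathbb E_{\mathsf Q}F|\le o(1)\left(\sqrt{\operatorname{Var}_{\mathsf P}F}+\sqrt{\operatorname{Var}_{\mathsf Q}F}\right).$$

*Proof:* We may assume that $\mathbb E_{\mathsf Q}F=0$. Put $Y=(b,A_{S_1})$ and $n'=n-|S_1|$. Under $\mathsf Q$, the other $n'$ columns are independent of each other and of $Y$. The Hoeffding decomposition gives an orthogonal sum $F=\sum_{|I|\le\delta_0k}F_I$. Here $F_I$ depends on $Y$ and the columns in positions $I$, and has mean zero in each of these columns. The identity also holds $\mathsf P$-almost surely: it can be applied term by term, and the marginals involving at most $\delta_0k$ such columns are absolutely continuous.

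Let $\Omega$ be the event, defined before the permutation, that (18) holds for all $|J|\le\delta_0k$. It depends only on $A_{S_0}$. Condition on the permutation, and let $J$ be the set of indices of $S_0$ placed in $I$. Since $\ell_J$ has mean one under the product law, the Cauchy–Schwarz inequality gives

$$\mathbb E_{\mathsf P}\big[|F_I|1_\Omega\mid\text{permutation}\big]\le n^{\gamma|J|/2}\|F_I\|_{L^2(\mathsf Q)}.$$

If some position of $I$ holds a column from $S^c$, integration over that column makes the conditional mean of $F_I1_\Omega$ zero. The remaining case has probability at most $(k/n')^{|I|}$. Summing over $I\ne\emptyset$ and applying Cauchy–Schwarz again,

$$\big|\mathbb E_{\mathsf P}[(F-F_\emptyset)1_\Omega]\big|^2\le\operatorname{Var}_{\mathsf Q}F\ \sum_{i\ge1}\left(\frac{k^2n^\gamma}{n'}\right)^i=o(1)\operatorname{Var}_{\mathsf Q}F.$$

The variable $Y$ has the same law under both measures. Hence $|\mathbb E_{\mathsf P}[F_\emptyset1_\Omega]|^2\le\mathsf P(\Omega^c)\operatorname{Var}_{\mathsf Q}F$. Finally,

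$$|\mathbb E_{\mathsf P}[F1_{\Omega^c}]|\le\mathsf P(\Omega^c)^{1/2}\left(\sqrt{\operatorname{Var}_{\mathsf P}F}+|\mathbb E_{\mathsf P}F|\right).$$

Since $\mathsf P(\Omega^c)\to0$, these three estimates prove the claim. ∎

Theorems 3 and 4 are unconditional, but they concern restricted classes of procedures. They do not rule out every polynomial-time algorithm. For example, lattice methods can exploit exact data when the entries lie in a known discrete set [6].

## VI. Results for Gaussian Nonzero Entries

The experiments in [12] use standard Gaussian nonzero entries and $a=2$. This choice of $a$ turns out to be close to optimal in the sense of Section V.

*Corollary 1:* If $X$ is the magnitude of a standard Gaussian variable, then

$$0.21<\alpha_\infty\le\alpha_2<0.22.$$

Thus, under their respective assumptions, the recovery statements of Theorems 1 and 2 hold for $a=2$ and $m\sim0.44\,k\log(n/k)$, and Theorems 3 and 4 apply to $m\sim0.42\,k\log(n/k)$.

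*Proof:* The density of $X$ is $\varphi(x)=\sqrt{2/\pi}\,e^{-x^2/2}<0.8$. Integration by parts gives

$$\psi_\infty(\theta)=\frac{\operatorname{erf}(\theta/\sqrt2)-\theta\varphi(\theta)}{\theta^2},\qquad \theta^3\psi_\infty'(\theta)=\int_0^\theta x^2(1-x^2)\varphi(x)\,dx.$$

Hence $\psi_\infty$ increases up to a unique maximum and then decreases. Evaluating the first formula locates the maximum between $1.36$ and $1.38$, with $\alpha_\infty=0.2140$ to four decimal places. Also, $\psi_\infty(1)<0.2$ and $\psi_\infty(\theta)\le4\theta/15$.

For $x>\theta$, put $u=\eta_\theta(x)$ and $y=1+au$. The inequality $u+\theta w(u)>\theta$ gives $a\theta<y^2/(1+y)\le y-1/2$. Since $(x-u)/\theta=y^{-2}$ and $0<dx/du\le1$, a change of variables yields

$$\psi_a(\theta)\le\psi_\infty(\theta)+\frac{\varphi(\theta)}{3a\max\{1,a\theta+1/2\}^3}. \tag{19}$$

For $a=2$, we bound the right side on four intervals.

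- On $(0,1/4]$, it is at most $0.2$.
- On $[1/4,3/4]$, it is at most $4\theta/15+(2/15)(2\theta+1/2)^{-3}$. This function is convex and is below $0.217$ at both endpoints.
- On $[3/4,1]$, it is at most $0.2+1/60$.
- On $[1,\infty)$, it is at most $\alpha_\infty+\varphi(1)/(6\cdot2.5^3)<0.2195$.

Hence $\alpha_2<0.22$. ∎

For these signals, the FP algorithm asymptotically needs less than $22\%$ of the measurements required by $\ell_1$ minimization. Since $X$ takes arbitrarily small values, Theorem 1 also covers the choice $s=k$ made in [12].

## VII. Conclusion

For Gaussian measurements and sublinear sparsity, we have given a condition under which the adaptive FP algorithm finds the sparsest solution. The condition is sharp for recovery in $O(1/\mu)$ iterations. It improves on $\ell_1$ minimization for every nonconstant limiting law of magnitudes satisfying (A2). As $a$ grows, it approaches the threshold of selection algorithms with $k(n/k)^{o(1)}$ inspections.

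Three limitations remain. For $s=k$, we prove that every fixed accuracy is reached when $X$ takes arbitrarily small values, but we do not prove convergence of the infinite sequence. Below $\alpha_a$, permanent failure is proved only for small $a$ and $\kappa>1$. Finally, the results require $\log(n/k)\to\infty$, so they do not predict the transition at the moderate dimensions of the experiments in [12].

## Appendix

### Proofs of Lemmas

*Proof of Lemma 2:* Put $e_\theta(x)=(x-\eta_\theta(x))/\theta$. This equals $x/\theta$ for $x\le\theta$ and $w(\eta_\theta(x))$ for $x>\theta$. In the second case, $x-\theta\le\eta_\theta(x)\le x$.

1) We have $0\le e_\theta(x)\le1$, with value $1$ only at $\theta=x$. As a function of $\theta$, it is continuous except possibly at that point. Its limits at $0$ and $\infty$ are $w(x)$ and $0$. Hence $\psi_a$ extends to an upper semicontinuous function on $[0,\infty]$, whose endpoint values $\mathbb Ew(X)^2<1$ and $0$ are its limits. Its maximum is attained, and can equal $1$ only if $X$ is constant.

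2) Increasing $a$ decreases $w$ and increases $\eta_\theta$. This proves monotonicity, and clearly $\psi_a\ge\psi_\infty$. For $\delta>0$, split the expectation at $X=(1+\delta)\theta$. Below this point use $e_\theta(X)\le X/\theta$, and above it use $\eta_\theta(X)\ge\delta X/(1+\delta)$. This gives

$$\alpha_a\le(1+\delta)^2\alpha_\infty+\mathbb E\,w\big(\delta X/(1+\delta)\big)^2.$$

Let $a\to\infty$ and then $\delta\to0$. ∎

*Proof of Lemma 3:* We use the standard Gaussian concentration, singular value and covering bounds in [5]. Property (M1) follows from $k/m\to0$.

For (M2), there are at most $e^{Km}$ supports of size $3s$, where $K$ depends only on an upper bound for $\kappa/\alpha$. Also, $3s\le m/2$ for large $n$. On each support, the largest singular value exceeds $2+u$ with probability at most $e^{-mu^2/2}$. A union bound gives $K_0$.

On each support, now take a $(c_0/K_0)$-net of the Euclidean unit sphere, of size at most $(3K_0/c_0)^{m/2}$. For a fixed unit vector $y$, we have $\mathbb P(\|Ay\|_2\le2c_0)\le(4c_0)^m$. The probability that this happens at some net point is at most $e^{Km}(48K_0c_0)^{m/2}$, which tends to zero for small $c_0$. This proves (M2).

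For (M3), condition on $A_S$. In an orthonormal basis of its range, $\sqrt m\,\Pi A_{S^c}$ is a standard Gaussian matrix $G$ with $k$ rows. A standard Gaussian variable $g$ satisfies $\mathbb E(|g|-u)_+^2\le e^{-u^2/2}$. Thus, for a fixed unit vector $\xi\in\mathbb R^k$, the expected squared distance from $G^T\xi$ to the cube $\sqrt{2L}\,B_\infty$ is at most $ne^{-L}=k$. Here $B_\infty$ and $B_2$ denote the unit balls of $\ell_\infty$ and $\ell_2$. By concentration,

$$G^T\xi\in\mathcal B:=\sqrt{2L}\,B_\infty+M\sqrt k\,B_2$$

except with probability $e^{-(M-1)^2k/2}$. Given $\epsilon'>0$, choose the constant $M$ large enough for a union bound over an $\epsilon'$-net of size $(3/\epsilon')^k$. Then $G^T\xi\in(1-\epsilon')^{-1}\mathcal B$ for all unit $\xi$. By duality, for every $y$ supported in $S^c$,

$$\|\Pi Ay\|_2\le\frac{\sqrt{2L/m}\,\|y\|_1+M\sqrt{k/m}\,\|y\|_2}{1-\epsilon'}.$$

Now use $\sqrt{2kL/m}\to\beta$, $k/m\to0$ and $\|y\|_1/k\le\sqrt{3s/k}\,\|y\|$. For small $\epsilon'$, this gives (M3).

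For (M4), we use Vapnik's relative deviation inequality [1]. For a class of sets with growth function $\Gamma$, a law $P$, and the empirical law $P_n$ of $n$ independent samples, it states that

$$\mathbb P\left\{\sup_C\frac{P(C)-P_n(C)}{\sqrt{P(C)}}>u\right\}\le4\Gamma(2n)e^{-nu^2/4}.$$

Apply it to the columns of $A$ and the half-spaces

$$\{y:\langle y,r\rangle\ge(1-\epsilon')\sqrt{2L/m}\},\qquad\|r\|_2=1.$$

They have a common probability $q$, and $q\ge e^{-(1-\epsilon')L}$ for large $L$. Thus $nq\ge ke^{\epsilon'L}$. Their VC dimension is at most $m+1$, so $\log\Gamma(2n)=O(kL^2)=o(nq)$. Taking $u=\sqrt q/2$ shows that, with high probability, each half-space contains at least $nq/2\ge2s+1$ columns. For small $\epsilon'$, this gives (M4). ∎

*Proof of Lemma 4:* Write $r=b-Ax=Ah-Av+\zeta$ and $g=A^Tr$. Then $g_S=h+d$, where

$$d=(A_S^TA_S-I)h+A_S^T(\zeta-Av).$$

Properties (M1) and (M2) give (8).

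*1) Lower bound on $t$.* At least $s+1$ of the indices supplied by (M4) lie outside the support of $x$. At these indices, $z_i=\mu g_i$. Therefore

$$t\ge\mu(\beta-\epsilon)\|r\|. \tag{20}$$

Since $\|r\|\ge(1-\epsilon)H-K_0V-\sigma$, the left side of (9) follows.

*2) Upper bound on $t$.* Choose $y$ with $f$ entries $\pm1/f$, supported in $S^c\cup S'$, such that $N(g)=\langle y,g\rangle$. Then $\|y\|_1=1$ and $k\|y\|=\sqrt{k/f}\le K$. Split $y=y'+y''$, with $y'$ supported in $S'$ and $y''$ in $S^c$. By (M1)–(M3),

$$\langle y'',g\rangle=\langle\Pi Ay'',Ah\rangle+\langle Ay'',\zeta-Av\rangle\le\beta H\|y''\|_1+KD.$$

On $S'$ we have $g_i=\bar x_i-x_i+d_i$. The definition of $R$ therefore gives $\langle y',g\rangle\le\beta H\|y'\|_1+KD$. Hence

$$N(g)\le\beta H+KD. \tag{21}$$

Also $N(x)\le K(V+R)$, which gives the stated bound on $U$.

At least $f$ of the $s+1$ largest entries of $z$ lie in $S^c\cup S'$. Since $\mu H\le\epsilon H\le D$, we obtain

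$$t\le N(z)\le N(x)+\mu N(g)\le KD.$$

For small $c_1$, this is at most $1/(4a)$. Thus the update is (5), and $x^+$ is $s$-sparse.

The $f$ entries defining $N(z)$ have magnitude at least $t$. By monotonicity of $T_t$, the same indices define $N(x^+)$. Average (3) over these indices and use convexity of $w$ to get

$$N(x^+)+t\,w(N(x^+))\le N(z)\le N(x)+\mu N(g).$$

Since $1/w$ is increasing,

$$t\le\frac{N(x)-N(x^+)+\mu N(g)}{w(N(x^+))}\le U-U^++\mu N(g)\big(1+aN(x^+)\big)^2.$$

Now $N(x^+)\le KD$, (21) and $H\le B$ give the right side of (9).

*3) Entries outside $S$.* Let $J$ be the union of the supports of $v$ and $v^+$, and put $M=A_J^T(I-\Pi)A_J$. For $y$ supported in $J$, we have $(I-\Pi)Ay=A(y-\tilde y)$ for some $\tilde y$ supported in $S$. As $|J|+k\le3s$, (M2) gives $c_0^2I\preceq M\preceq K_0^2I$. For small $c_1$, it follows that $\|I-\mu M\|_2\le1-c_0^2\mu$.

By (3),

$$\|v^+\|_2^2=\langle v^+,z\rangle-t\sum_i|v_i^+|w(v_i^+).$$

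Since $(I-\Pi)r=(I-\Pi)(\zeta-Av)$,

$$\langle v^+,z\rangle=\langle v^+,(I-\mu M)v\rangle+\mu\langle\Pi Av^+,r\rangle+\mu\langle Av^+,(I-\Pi)\zeta\rangle.$$

Put $l=\|v^+\|_1/k\le KV^+$. Apply (M3), then (20), then $w(u)\ge1-2a|u|$. After division by $k$,

$$\begin{aligned}(V^+)^2\le{}&(1-c_0^2\mu)VV^++\mu\|r\|(\beta l+\epsilon V^+)+K_0\mu\sigma V^+\\&-\mu(\beta-\epsilon)\|r\|\big(l-2a(V^+)^2\big).\end{aligned}$$

The two terms $\mu\beta\|r\|l$ cancel. Consequently,

$$(1-2a\beta\mu\|r\|)V^+\le(1-c_0^2\mu)V+K\mu(\epsilon\|r\|+\sigma).$$

We have $\|r\|\le2H+K_0V+\sigma$, so $2a\beta\mu\|r\|\le1/2$ for small $c_1$. Hence

$$V^+\le(1-c_0^2\mu+4a\beta\mu\|r\|)V+2K\mu(\epsilon\|r\|+\sigma).$$

Insert the bound on $\|r\|$. For small $c_1$, the terms $4a\beta\mu(K_0V+\sigma)V$ and $2KK_0\mu\epsilon V$ sum to at most $c_0^2\mu V/2$. This proves (10). ∎

*Proof of Lemma 5:* We have $u_0\le u_1\le X$. If $u_{j-1}\le u_j\le X$, then $\theta_j\le\theta_{j-1}$, and Lemma 1 gives $u_j\le u_{j+1}\le X$. This proves monotonicity.

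1) Fix $q\in(\beta\sqrt{\alpha_a},1)$, and suppose that $\theta_j\le\theta$ from some index on. Choose $\theta'>\theta$ and $M<\infty$, independently of $\mu$, such that

$$\beta^2\big(\alpha_a\theta'^2+\mathbb E[X^2;X>M]\big)\le q^2\theta^2. \tag{22}$$

Consider a point where $\theta'<X\le M$. If $u_{j+1}\le\eta_{\theta'}(X)$ there, convexity gives $u_{j+1}+\theta'w(u_{j+1})\le X$. By (4) and monotonicity,

$$u_{j+1}-u_j\ge\mu\big(X-u_{j+1}-\theta w(u_{j+1})\big)\ge\mu(\theta'-\theta)w(M).$$

This can persist for at most $M/[\mu(\theta'-\theta)w(M)]$ steps. Afterwards, $u_j\ge\eta_{\theta'}(X)$ wherever $X\le M$, so (22) gives $\theta_j\le q\theta$. Apply this argument with $\theta=\theta_0,q\theta_0,q^2\theta_0,\ldots$. Finitely many applications bring $\theta_j$ below $\vartheta$.

2) The hypothesis says that $\beta\|X-\eta_\theta(X)\|>\theta$. In particular, $\mu\theta\le1/(4a)$. By (3), the monotone map $\Psi$ fixes $\eta_\theta(X)$. Since $\Psi(0)\ge0$, it preserves $\mathcal C$. If $u_j\in\mathcal C$, then $\theta_j>\theta$, and so $0\le u_{j+1}\le\Psi(u_j)$. Induction completes the proof. ∎

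*Proof of Lemma 7:* Put $\xi=\bar x_{S_0}/\|\bar x_{S_0}\|_2$, $G=A_{S_0}^TA_{S_0}-I$ and $\rho=\|\xi_J\|_2^2$. Uniformly in $J$,

$$\rho\le(1+o(1))\frac{|J|}{k\psi_\infty(\theta)}.$$

Choose $\alpha/\psi_\infty(\theta)<\gamma''<\gamma'<\gamma$. For small $\delta_0$ and large $n$, every $J$ with $|J|\le\delta_0k$ satisfies $\rho\le1/2$ and

$$-\frac m2\log(1-\rho)\le\gamma''|J|L.$$

In particular, $|S_0|>\delta_0k$. Dividing the conditional Gaussian density of $b_0$ given $A_J$ by its marginal density gives

$$\log\ell_J=-\frac m2\log(1-\rho)+\frac m2\left[\xi^TG\xi-\frac{(\xi-\xi_J)^TG(\xi-\xi_J)}{1-\rho}\right].$$

The bracket has magnitude at most $4\rho\|G\|_2+4|\xi_J^TG\xi|$. It suffices to show that this is $o(|J|/k)$ in probability, uniformly over the sets in question.

We have $\|G\|_2\to0$ in probability, which settles the case $|J|=\lfloor\delta_0k\rfloor$. For the second claim, each entry of $G\xi$ is an average of $m$ independent centered variables with bounded subexponential norm. Bernstein's inequality gives $\|G\xi\|_\infty\le K\sqrt{(\log k)/m}$ with high probability. Since $\|\xi\|_\infty\le K/\sqrt k$,

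$$|\xi_J^TG\xi|\le K\frac{|J|}{k}\sqrt{\frac{\log k}{L}}.$$

This is $o(|J|/k)$ when $\log k=o(\log n)$. ∎
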